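\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mdframed,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tH}{\widetilde H}
\newcommand{\tE}{\widetilde E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\polylog}{polylog}

\title{Purely Private Mahalanobis Sketches and Regression Coefficients\\ from a Nearly Linear Number of Samples}
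\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Known polynomial-time estimators that adapt to an unknown, ill-conditioned covariance under pure differential privacy use $\Omega(d^2)$ samples in dimension $d$. We show that the inverse covariance can be published, in sketched form, from a nearly linear number of samples. For sub-Gaussian data with $I\preceq\Sigma\preceq\kappa I$ and $\eps\le1$, we give an $\eps$-private algorithm whose output approximates $u^\top\Sigma^{-1}u$ within a factor $1\pm\alpha$, for each fixed $u$ with probability $1-\beta$. When $\alpha,\beta$ are below a small constant, $\kappa\ge1/\alpha$ and $d\ge\log(1/\beta)/\alpha^2$, it uses
\[
n=O\Big(\frac{d\,\log\kappa\,\log(1/\beta)}{\alpha^2\eps}\Big)
\]
samples and $O(nd^2)$ arithmetic operations. We prove that in this range $n$ is optimal up to a constant factor, regardless of running time and of the form of the output. One consequence is a private entrywise estimate of the whole precision matrix from $\tilde O(d\log\kappa/(\alpha^2\eps))$ samples.

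For Gaussian regression with unit noise, $\|\theta\|\le R$ and $\Sigma\preceq LI$, the same method estimates every coefficient to standardized error $\tilde O(d^{-1/4})$ from $O(d\log(2d(1+LR^2))/\eps)$ samples, with prediction error $O(d^{1/4})$. Under the planted sparse vector conjecture, the exponent $1/4$ in the prediction error is optimal for efficient $1$-private estimators with $\tilde O(d)$ samples. Under the same conjecture, an efficient outlier-robust sketch needs $d^{2-o(1)}$ samples when $\kappa>d^2$. Sample-optimal privacy is therefore attainable here at sample sizes where robustness is conjecturally intractable.
\end{abstract}

\section{Introduction}

Much of multivariate statistics is a computation with the inverse covariance matrix. Mahalanobis distances are its quadratic forms, partial correlations are its normalized entries, and regression coefficients are ratios of its entries. When the data describe individuals, we would like to release these quantities privately, with errors measured in the geometry of the data and at little extra cost when the variables are nearly collinear.

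Under pure differential privacy, the efficient algorithms that achieve this are built from outlier-robust estimators. Hopkins, Kamath, Majid and Narayanan~\cite{HKMN23} learn the whole covariance in this way. Anderson, Bakshi, Majid and Tiegel~\cite{ABMT25} showed that regression does not require releasing the covariance. They keep $\Sigma^{-1}$ as an unpublished variable of a sum-of-squares program, which makes the privacy terms of their sample complexity linear in $d$.

Their estimator nevertheless needs $d^2$ samples, because efficient robust estimation appears to need that many. They note that a private estimator with exponentially small failure probability is automatically robust, and so inherits this barrier. The argument says nothing about ordinary failure probabilities. Under approximate privacy, nearly linear sample sizes do suffice~\cite{BHS23,DHK23,BHH24}, but the bounds contain the product $d\log(1/\delta)$, which is quadratic when $\delta$ is small enough for a conversion to pure privacy. We ask:

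\begin{quote}
\begin{center}
\emph{Can an efficient, purely private algorithm use the geometry of an unknown covariance when it has only $\tilde O(d)$ samples?}
\end{center}
\end{quote}

\subsection{Our Results}

It can, and it can even publish a sketch of that geometry. We first fix the definitions.

\begin{definition}[Pure Differential Privacy]
An algorithm $\cM$ on lists of $n$ records is $\eps$-DP if $\Pr[\cM(X)\in A]\le e^\eps\Pr[\cM(X')\in A]$ for all events $A$ and all lists $X,X'$ that differ in one record.
\end{definition}

\begin{problem}[Mahalanobis Sketching]\label{prob:sketch}
We are given $n$ independent copies of a random vector $x\in\R^d$. The matrix $\Sigma=\E xx^\top$ is unknown and satisfies $I\preceq\Sigma\preceq\kappa I$, and $\Sigma^{-1/2}x$ is $O(1)$-sub-Gaussian. The goal is to output a function $\hat q:\R^d\to\R$ such that for every fixed $u\in\R^d$,
\[
\Pr\big[\,|\hat q(u)-u^\top\Sigma^{-1}u|\le\alpha\, u^\top\Sigma^{-1}u\,\big]\ge1-\beta .
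\]
\end{problem}

The algorithm does not know the query $u$. Once $\hat q$ is released it can be evaluated any number of times, and $M$ queries chosen independently of the output are all answered correctly with probability $1-M\beta$. Throughout, $\eps\le1$, and running times count real arithmetic operations and random draws.

\begin{theorem}[Optimal Private Sketching, see Theorems~\ref{thm:sketch} and~\ref{thm:lb}]\label{thm:main}
Let $\alpha,\beta$ be below a sufficiently small constant, $\kappa\ge1/\alpha$ and $d\ge\log(1/\beta)/\alpha^2$. The sample complexity of Problem~\ref{prob:sketch} under $\eps$-DP is
\[
n=\Theta\Big(\frac{d\,\log\kappa\,\log(1/\beta)}{\alpha^2\eps}\Big).
\]
The upper bound is attained in time $O(nd^2)$, with $\hat q(u)=u^\top\hat Qu$ for a positive semidefinite matrix $\hat Q$ of rank $O(\log(1/\beta)/\alpha^2)$. The lower bound holds for every $\eps$-DP algorithm, already on Gaussian data.
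\end{theorem}

\begin{remark}[On Optimality]
The two bounds match in all five parameters, and no computational assumption is involved. The condition on $d$ says that the sketch is no larger than the matrix it summarizes. Outside the stated range, Theorems~\ref{thm:sketch} and~\ref{thm:lb} give bounds that need not match.
\end{remark}

To our knowledge, the only earlier efficient pure-DP solutions with polylogarithmic dependence on $\kappa$ learn all of $\Sigma$~\cite{AKT23,HKMN23}, and so use $\Omega(d^2\log\kappa/\eps)$ samples. A sketch of logarithmic rank already determines every entry of the precision matrix, with no sparsity assumption.

\begin{corollary}[Precision Matrices and Graphical Models]\label{cor:ggm}
In the setting of Problem~\ref{prob:sketch}, let $Q=\Sigma^{-1}$ and $\alpha\le1/2$. From $O(d\log(2d)\log(\kappa/\alpha)/(\alpha^2\eps))$ samples, an $\eps$-DP algorithm running in time $O(nd^2)$ outputs $\hat Q$ such that, with probability $0.99$,
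\[
|\hat Q_{ij}-Q_{ij}|\le\alpha\sqrt{Q_{ii}Q_{jj}}\qquad\text{for all }i,j .
\]
In particular, it recovers the graph of a Gaussian graphical model whose nonzero partial correlations have magnitude at least $5\alpha$.
\end{corollary}

\paragraph{Privacy without robustness.}
Call an algorithm \emph{$\eta$-robust} if its guarantee still holds after an adversary replaces $\eta n$ of the samples. Our algorithm is not designed to be robust, and the next theorem indicates that this is unavoidable.

\begin{theorem}[Robust Sketching Is Hard]\label{thm:robust}
Assume the planted sparse vector conjecture (Conjecture~\ref{conj}). Fix $c>0$, and let $1/\polylog(d)\le\eta\le1/2$ and $d\le n\le d^{2-c}$. No polynomial-time $\eta$-robust algorithm, private or not, solves Problem~\ref{prob:sketch} for Gaussian data with $\kappa=d^2+1$, $\alpha=1/2$ and $\beta=1/3$.
\end{theorem}

With these parameters our private algorithm uses $O(d\log d/\eps)$ samples. This is consistent with the theorem of Georgiev and Hopkins~\cite{GH22} that privacy at very high confidence implies robustness. The reason is that $\log(1/\beta)$ \emph{multiplies} $d$ in the optimal sample complexity.

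\subsection{Application: Regression with a Nearly Linear Number of Samples}

We use the model of~\cite{ABMT25} without corruptions.

\begin{problem}[Regression]\label{prob:reg}
We are given $n$ independent pairs $(x_i,y_i)$ with $x_i\sim\cN(0,\Sigma)$ and $y_i=\ip{\theta}{x_i}+\zeta_i$, where $\zeta_i\sim\cN(0,1)$ is independent of $x_i$. The unknown parameters satisfy $\|\theta\|\le R$ and $0\prec\Sigma\preceq LI$. The \emph{prediction error} of an estimate $\hat\theta$ is $\|\Sigma^{1/2}(\hat\theta-\theta)\|$.
\end{problem}

\begin{theorem}[Private Regression, see Theorem~\ref{thm:reg}]\label{thm:reg-intro}
There is an $\eps$-DP algorithm for Problem~\ref{prob:reg} that uses $n=O(d\log(2d(1+LR^2))/\eps)$ samples and time $O(n^2d)$. With probability $0.99$, its prediction error is $O(d^{1/4})$ and
\[
|\hat\theta_j-\theta_j|\le O\big(d^{-1/4}\sqrt{\log 2d}\big)\cdot\sqrt{(\Sigma^{-1})_{jj}}\qquad\text{for all }j .
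\]
\end{theorem}

\begin{theorem}[The Exponent $1/4$]\label{thm:quarter}
Assume Conjecture~\ref{conj} and fix $c>0$. For $R=L=d^7$, no polynomial-time $1$-DP algorithm for Problem~\ref{prob:reg} with $n\le d\polylog(d)$ has prediction error at most $d^{1/4-c}$ with probability $2/3$.
\end{theorem}

\begin{remark}[On Optimality]
Prediction error $\alpha$ requires $\Omega(d\log(R\sqrt L/\alpha)/\eps)$ samples~\cite{ABMT25}. So the sample size in Theorem~\ref{thm:reg-intro} is optimal for its error, up to a constant, when $R\sqrt L\ge d$ and $d$ is large. At this sample size the standardized error of every coefficient tends to zero, but the prediction error bound exceeds the noise level. Theorem~\ref{thm:quarter} shows, conditionally, that efficient estimators cannot avoid this.
\end{remark}

Table~\ref{tab} compares the bounds. For a general prediction error $\alpha$, ours improves on~\cite{ABMT25} when $\eps\gg d^{-1/2}$, up to logarithms. Theirs is better for smaller $\eps$, and their estimator is robust.

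\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.45}
\begin{tabular}{|c|c|c|c|}
\hline
Task & Paper & Sample Complexity & Method\\ \hline\hline
Sketching & \cite{HKMN23} & $\frac{d^2}{\alpha^2}+\frac{d^2}{\alpha\eps}+\frac{d^2\log\kappa}{\eps}$ & sum-of-squares\\ \hline
Sketching & Theorem~\ref{thm:sketch} & $\frac{d\log\kappa}{\alpha^2\eps}$ & rank-one updates\\ \hline
Regression & \cite{ABMT25} & $\frac{d^2}{\alpha^2}+\frac{d}{\alpha\eps}+\frac{d\log(R\sqrt L)}{\eps}$ & sum-of-squares\\ \hline
Regression & Theorem~\ref{thm:reg} & $\frac{d^{3/2}}{\alpha^2\eps}+\frac{d\log(R\sqrt L)}{\eps}$ & rejection sampling\\ \hline
\end{tabular}
\caption{Efficient pure-DP algorithms at constant failure probability, omitting other logarithmic factors. The earlier bounds are stated for $\alpha<1$.}\label{tab}
\end{table}

\section{Technical Overview}

The robustness-to-privacy reduction~\cite{HKMN23,AUZ23} needs an estimator that tolerates about $d/\eps$ outliers. At our sample sizes this is nearly a constant fraction of the data, which is the regime of Theorem~\ref{thm:robust}. We therefore use a different mechanism.

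\subsection{Sampling from the Inverse Covariance}

For a list $S$ of vectors, let $H_S=\lambda I+\sum_{i\in S}x_ix_i^\top$. If $g_1,\dots,g_r$ are drawn from $\cN(0,H_S^{-1})$, then $\frac1r\sum_j\ip{g_j}{u}^2$ is a Johnson--Lindenstrauss estimate of $u^\top H_S^{-1}u$. We would like to release these vectors.

\paragraph{One inequality suffices.}
Two distinct Gaussians never have a likelihood ratio that is bounded in both directions. However, inserting a record makes $\cN(0,H_S^{-1})$ \emph{narrower}, so its density rises by at most the square root of the ratio of determinants. The opposite inequality comes from subsampling, since a record is usually left out. This conversion from one-sided to two-sided privacy is due to Ghazi, Kamath, Kumar, Manurangsi and Sealfon~\cite{GKK24}. It is important that we sketch the inverse: an insertion makes $\cN(0,H_S)$ wider, and its density can rise by an unbounded factor.

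\paragraph{A monotone estimator with a stable determinant.}
One record can still multiply $\det H_S$ by an arbitrary amount. We need a substitute $\tH_S$ which equals $H_S$ on typical data and which, on \emph{every} input, satisfies
\begin{equation}\label{eq:goal}
\tH_{S+x}\succeq\tH_S\qquad\text{and}\qquad\det\tH_{S+x}\le(1+O(1/r))\det\tH_S .
\end{equation}
Repeatedly discarding points of high leverage is monotone, but one insertion can rescue many discarded points and make the determinant jump.

Instead we scan the records in order, and give each as much weight as possible subject to the determinant growing by a factor of at most $1+1/r$. Suppose one run has been given an extra record. Its matrix is larger, so it assigns lower leverage to every later record. It therefore gives that record \emph{more} weight, while its determinant grows by a \emph{smaller} factor. The larger matrix stays larger, and the ratio of determinants cannot increase. This proves~\eqref{eq:goal}.

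\paragraph{The cost of capping.}
Each capped record multiplies the determinant by $1+1/r$, so only about $rd\log\kappa$ records are capped. Their missing weight would bias the estimate. A second scan restores it in full on typical data, which is what gives the optimal dependence on $\alpha$.

\paragraph{The lower bound.}
We encode $\Omega(d)$ points of $\R^r$ in $\Sigma^{-1}$, so that queries return distances to these points. Approximate distances from random locations near a point reveal the next digit of all its $r$ coordinates. There is room for $\Omega(\log\kappa)$ digits, so a sketch carries $\Omega(rd\log\kappa)$ bits.

\subsection{From Sketches to Regression}

For regression we sample from a density proportional to $e^{-\cL_S(\theta)/2}$, where $\cL_S$ is a ridge loss in which each squared residual has weight $\gamma$. The unnormalized density falls when a record is inserted. The normalization has two factors: a determinant, which we have just stabilized, and the exponential of the minimum loss.

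The minimum loss on $m$ typical records is about $\gamma m$, and it is never negative. Hence we only need to certify its stability under about $\gamma m$ deletions. Pairwise inner products certify stability under about $m/\sqrt d$ deletions, so we can take $\gamma\approx1/\sqrt d$. The determinant, which carries the cost $d\log(R\sqrt L)$, needs no certificate at all. We then use rejection sampling to replace the true normalization by the stable one.

\section{Related Work}

\paragraph{Private estimation with unknown covariance.}
Inefficient pure-DP regression with a nearly linear sample size appears in~\cite{AUZ23}. The approximate-DP estimators of~\cite{BHS23,DHK23,BHH24} filter by leverage and add noise shaped by the filtered covariance. Their stability holds on inputs that pass a private test, whereas~\eqref{eq:goal} holds on all inputs. Chen, Sridharan and Steurer~\cite{CSS26} recently obtained pure privacy for sparse and low-rank problems by running the exponential mechanism on linear sketches of convex relaxations. Evidence for the hardness of robust estimation with unknown covariance, with consequences for privacy, is given in~\cite{DHPT24,ABCS26}.

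\paragraph{Private sketches.}
Blocki, Blum, Datta and Sheffet~\cite{BBDS12} proved that a Johnson--Lindenstrauss sketch of a regularized data matrix is private, and Sheffet~\cite{She19} analyzed inverse-Wishart sampling. These results give approximate privacy and require a bound on the effect of one record. Non-private sketches of quadratic forms with a per-query guarantee are studied in~\cite{ACK16}. Our lower bound combines a packing argument~\cite{HT10} with the multi-scale encoding used for distance estimation in streaming, as in~\cite{JW13}.

\paragraph{Ingredients.}
Subsampling and then returning a random solution of a linear system is the private parity learner of~\cite{KLN11}, and our sketch can be viewed as a real analogue. Determinant potentials for online leverage scores are standard~\cite{CMP16}, and similar capped weights are used for corrupted linear bandits~\cite{HZZG22}. We have not seen property~\eqref{eq:goal} stated before. The regression algorithm also uses random stopping in the manner of~\cite{LT19} and a version of the folklore inner-product certificate (see~\cite[Fact~1.4]{DHPT24}).

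\section{Preliminaries}

\subsection{Notation}
The letters $c,C$ denote positive constants that may change from line to line and may depend on the sub-Gaussian constant. Norms are Euclidean or operator norms, and $\|v\|_H^2=v^\top Hv$. Datasets are ordered lists. We write $S+x$ for $S$ with a record $x$ inserted at any position, and $S-i$ for $S$ without its $i$-th record. Applying the definition of privacy $k$ times gives \emph{group privacy}: changing $k$ records changes probabilities by a factor of at most $e^{\eps k}$.

\subsection{Concentration Bounds}
\begin{fact}\label{fact:conc}
Let $z_1,\dots,z_N\in\R^d$ be independent and $O(1)$-sub-Gaussian with $\E z_iz_i^\top=I$. Let $t\ge1$ and $1\le k\le N$. Each of the following holds with probability at least $1-2e^{-t}$.
\begin{enumerate}
\item[(a)] $\big\|\sum_{i}z_iz_i^\top-NI\big\|\le C\big(\sqrt{N(d+t)}+d+t\big)$.
\item[(b)] $\big\|\sum_{i\in J}z_iz_i^\top\big\|\le C\big(d+t+k\log(eN/k)\big)$ for all $J\subseteq[N]$ with $|J|\le k$.
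\end{enumerate}
\end{fact}
Part (a) is~\cite[Theorem~5.39 and Remark~5.40]{Ver12}. Part (b) follows by applying (a) to each of the at most $(eN/k)^k$ subsets of size $k$.

\subsection{From One-Sided to Two-Sided Privacy}
A \emph{$p$-subsample} of a list keeps each record independently with probability $p$ and preserves the order. The following is~\cite[Lemma~3.1]{GKK24}, adapted to the replacement of a record.

\begin{lemma}\label{lem:subsample}
Let $f_S$ be nonnegative functions, indexed by lists, with $f_{S+x}\le Af_S$ pointwise for all $S$ and $x$. For $p\le1/2$, let $F_X=\E f_S$, where $S$ is a $p$-subsample of $X$. If $X$ and $X'$ differ in one record, then $F_X\le(1+2pA)F_{X'}$.
\end{lemma}
\begin{proof}
Let $F_0$ be the expectation of $f_S$ given that the differing record is not kept. It is the same for $X$ and $X'$. We have $F_{X'}\ge(1-p)F_0$ and $F_X\le(1-p+pA)F_0$.
\end{proof}

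\section{Private Mahalanobis Sketching}

\begin{theorem}[Private Sketching]\label{thm:sketch}
Let $0<\alpha,\beta\le1/2$ and $\kappa\ge1$. There is an $\eps$-DP algorithm that solves Problem~\ref{prob:sketch} in time $O(nd^2)$ whenever
\[
n\ge C\,\frac{\log(1/\beta)}{\alpha^2\eps}\Big(d\log\frac\kappa\alpha+\log\frac1\beta\Big).
\]
Its output is $\hat q(u)=u^\top\hat Qu$, where $\hat Q\succeq0$ has rank $O(\log(1/\beta)/\alpha^2)$.
\end{theorem}

The algorithm is built on the following deterministic routine. Recall that $H_S=\lambda I+\sum_{i\in S}x_ix_i^\top$.

\begin{mdframed}
\begin{algorithm}[Capped Covariance]\label{alg:cap}\mbox{}
\begin{description}
\item[Input:] A list $S=(x_1,\dots,x_N)$ and parameters $\lambda>0$, $0<\tau\le1$.
\item[Output:] A matrix $\tH_S$ with $\lambda I\preceq\tH_S\preceq H_S$.
\item[Operations:] Start with $w=0$, and write $H(w)=\lambda I+\sum_iw_ix_ix_i^\top$.
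\begin{enumerate}
\item For $i=1,\dots,N$, compute $\ell=x_i^\top H(w)^{-1}x_i$ and set $w_i\gets\min\{1,\,w_i+\tau/\ell\}$, where $\tau/0=\infty$.
\item Repeat Step 1 once, and output $\tH_S=H(w)$.
\end{enumerate}
\end{description}
\end{algorithm}
\end{mdframed}

\begin{mdframed}
\begin{algorithm}[Private Sketch]\label{alg:sketch}\mbox{}
\begin{description}
\item[Input:] A list $X$ of $n$ vectors and parameters $\eps,\alpha,r$.
\item[Output:] A matrix $\hat Q$.
\item[Operations:] Let $p=\eps/6$ and $m=pn$.
\begin{enumerate}
\item Draw a $p$-subsample $S$ of $X$. Compute $\tH_S$ with $\lambda=\alpha m/10$ and $\tau=1/r$.
\item Draw $g_1,\dots,g_r$ independently from $\cN(0,\tH_S^{-1})$. Output $\hat Q=\frac mr\sum_jg_jg_j^\top$.
\end{enumerate}
\end{description}
\end{algorithm}
\end{mdframed}

The analysis rests on two lemmas, which we prove after the theorem. The first makes no assumption on the data.

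\begin{lemma}[Monotonicity and Stable Determinant]\label{lem:stable}
For every list $S$ and vector $x$,
\[
\tH_{S+x}\succeq\tH_S\qquad\text{and}\qquad\det\tH_{S+x}\le(1+\tau)^2\det\tH_S .
\]
\end{lemma}

\begin{lemma}[Typical Data Receive Full Weight]\label{lem:exact}
Let $S$ consist of $N$ independent copies of $x$, where $\E xx^\top=\Sigma\succ0$ and $\Sigma^{-1/2}x$ is $O(1)$-sub-Gaussian. Let $t\ge1$, and suppose that for a sufficiently large constant $C_0$,
\[
\tau N\ge C_0\big(d\log(2+N\|\Sigma\|/\lambda)+t+\log N\big).
\]
Then $\tH_S=H_S$ with probability at least $1-6e^{-t}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:sketch}]
Run Algorithm~\ref{alg:sketch} with $r=\lceil Ct/\alpha^2\rceil$, where $t=\log(12/\beta)$.

\emph{Privacy.} Given $S$, the density of $(g_1,\dots,g_r)$ is
\[
f_S(g)=(2\pi)^{-rd/2}(\det\tH_S)^{r/2}\exp\Big(-\tfrac12\sum_jg_j^\top\tH_Sg_j\Big).
\]
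By Lemma~\ref{lem:stable}, an insertion does not increase the exponential, and it multiplies the prefactor by at most $(1+1/r)^r\le e$. By Lemma~\ref{lem:subsample}, the densities on neighboring inputs differ by a factor of at most $1+2ep\le e^\eps$. The output is a function of $g_1,\dots,g_r$.

\emph{Accuracy.} By assumption, $m/r$ is at least a large constant times $d\log(\kappa/\alpha)+t$. The size $N$ of $S$ is binomial with mean $m$, so $|N-m|\le\alpha m/20$ except with probability $2e^{-t}$. Condition on such an $N$. The records in $S$ are independent samples.

We check the hypothesis of Lemma~\ref{lem:exact}. We have $\tau N\ge m/(2r)$ and $N\|\Sigma\|/\lambda\le20\kappa/\alpha$. Also $\log N\le\log(2m/r)+\log r$, where $\log r=O(t+\log(1/\alpha))$ and $\log(2m/r)$ is a small fraction of $m/r$. Thus $\tH_S=H_S$ except with probability $6e^{-t}$.

By Fact~\ref{fact:conc}(a), $\sum_{i\in S}x_ix_i^\top$ lies between $(1-\alpha/20)N\Sigma$ and $(1+\alpha/20)N\Sigma$ except with probability $2e^{-t}$. Since $\lambda I\preceq(\alpha/10)m\Sigma$, we obtain
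\[
(1-\alpha/4)\,m\Sigma\preceq\tH_S\preceq(1+\alpha/4)\,m\Sigma .
\]
Given $S$, the value $u^\top\hat Qu$ has the law of $m\,u^\top\tH_S^{-1}u\cdot\chi_r^2/r$, and $|\chi^2_r/r-1|\le\alpha/4$ except with probability $2e^{-t}$. These bounds give relative error at most $\alpha$, and the failure probabilities sum to $\beta$.

\emph{Running time.} The Sherman--Morrison formula updates $H(w)^{-1}$ in $O(d^2)$ operations. Sampling costs $O(d^3+rd^2)$, which is $O(nd^2)$.
\end{proof}

\subsection{Analysis of the Capped Covariance}

An update of $w_i$ adds $\min\{1-w_i,\tau/\ell\}\,x_ix_i^\top$ to $H(w)$. By the matrix determinant lemma, it multiplies $\det H(w)$ by
\begin{equation}\label{eq:growth}
1+\min\{(1-w_i)\ell,\ \tau\},
\end{equation}
where $w_i$ and $\ell$ are the values before the update.

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
Run the algorithm on $S$ and on $S+x$ side by side, pausing the first run while the second visits $x$. Use primes for the second run. We claim that at all times $w'_i\ge w_i$ for every common record $i$. This implies $H'\succeq H$ for the current matrices.

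The claim holds at the start and is unaffected by visits to $x$. At a common record, $H'\succeq H$ gives $\ell'\le\ell$. Hence $\min\{1,w_i'+\tau/\ell'\}\ge\min\{1,w_i+\tau/\ell\}$, which proves the claim and the first inequality.

At the same step, $(1-w_i')\ell'\le(1-w_i)\ell$. By~\eqref{eq:growth}, the ratio $\det H'/\det H$ does not increase. This ratio starts at $1$, and each of the two visits to $x$ multiplies it by at most $1+\tau$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exact}]
Apply Fact~\ref{fact:conc} to $z_i=\Sigma^{-1/2}x_i$, using part (b) with $k=\lceil4N/C_0\rceil$ and with $k=1$. For large $C_0$, with probability at least $1-6e^{-t}$,
\begin{equation}\label{eq:good}
\tfrac N2I\preceq\sum_iz_iz_i^\top\preceq2NI,\qquad
\max_{|J|\le4N/C_0}\Big\|\sum_{i\in J}z_iz_i^\top\Big\|\le\tfrac N4,\qquad
\max_i\|z_i\|^2\le C(d+t+\log N).
\end{equation}
Let $J$ be the set of records with $w_i<1$ after the first scan. By~\eqref{eq:growth}, each of them multiplied the determinant by $1+\tau\ge e^{\tau/2}$. Since $H(w)\preceq H_S$ throughout,
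\[
|J|\le\frac2\tau\log\det(H_S/\lambda)\le\frac{2d}\tau\log\big(1+2N\|\Sigma\|/\lambda\big)\le\frac{4N}{C_0}.
\]
During the second scan we therefore have $H(w)\succeq\sum_{i\notin J}x_ix_i^\top\succeq N\Sigma/4$. Every leverage computed in that scan satisfies $\ell\le4\|z_i\|^2/N\le\tau$, so every weight is raised to $1$.
\end{proof}

\subsection{Consequences}

\begin{proof}[Proof of Corollary~\ref{cor:ggm}]
Take $\beta=1/(200d^2)$ in Theorem~\ref{thm:sketch}. The vectors $u_\pm=e_i/\sqrt{Q_{ii}}\pm e_j/\sqrt{Q_{jj}}$ do not depend on the data, so all of them are answered correctly with probability $0.99$. We have $u_+^\top Qu_++u_-^\top Qu_-=4$. Every symmetric matrix $P$ satisfies $u_+^\top Pu_+-u_-^\top Pu_-=4P_{ij}/\sqrt{Q_{ii}Q_{jj}}$, and taking $P=\hat Q-Q$ gives the entrywise bound.

It follows that $|\hat Q_{ij}|/(\hat Q_{ii}\hat Q_{jj})^{1/2}$ is at most $\alpha/(1-\alpha)\le2\alpha$ on non-edges and at least $4\alpha/(1+\alpha)>2\alpha$ on edges.
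\end{proof}

\begin{remark}[Unknown Mean]
Suppose $x\sim\cN(\mu,\Sigma)$ with $\|\mu\|\le R$ and $I\preceq\Sigma\preceq\kappa I$. The second moment of $(x,1)$ is $G\diag(\Sigma,1)G^\top$, where $G=\left(\begin{smallmatrix}I&\mu\\0&1\end{smallmatrix}\right)$ and $\|G^{\pm1}\|\le1+R$. The quadratic form of its inverse at $(u,1)$ is $1+\|\Sigma^{-1/2}(u-\mu)\|^2$. After rescaling, Theorem~\ref{thm:sketch} sketches this function of $u$, with $\kappa(1+R)^4$ in place of $\kappa$.
\end{remark}

\section{Private Regression}

\begin{theorem}[Private Regression]\label{thm:reg}
There is an $\eps$-DP algorithm for Problem~\ref{prob:reg} with the following guarantee whenever $n\ge Cd\log(2d(1+LR^2))/\eps$. It runs in time $O(n^2d)$. For any fixed finite set $U\subset\R^d$, with probability $0.99$,
\[
\|\Sigma^{1/2}(\hat\theta-\theta)\|^2\le C\,\frac{d^{3/2}\log(\eps n)}{\eps n}
\quad\text{and}\quad
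\ip{u}{\hat\theta-\theta}^2\le C\,\frac{\sqrt d\,\log(\eps n)\log(2|U|)}{\eps n}\;u^\top\Sigma^{-1}u
\]
for all $u\in U$.
\end{theorem}

Theorem~\ref{thm:reg-intro} follows by taking $U$ to be the standard basis, since $\log(\eps n)/(\eps n)=O(1/d)$.

\paragraph{Setup.}
For a small constant $c_1$, put
\[
p=\frac{\eps}{60},\qquad m=pn,\qquad\gamma=\frac{c_1}{\sqrt d\log m},\qquad K=5\gamma m,\qquad\lambda=R^{-2}.
\]
Rescale the records to $(a_i,b_i)=\sqrt\gamma\,(x_i,y_i)$. In this section $H_S=\lambda I+\sum_{i\in S}a_ia_i^\top$, and $\tH_S$ is the output of Algorithm~\ref{alg:cap} on the $a_i$ with $\tau=1$. Completing the square, write
\begin{equation}\label{eq:loss}
\cL_S(\theta')=\lambda\|\theta'\|^2+\sum_{i\in S}(b_i-\ip{a_i}{\theta'})^2=E_S+\|\theta'-\theta_S\|_{H_S}^2 .
\end{equation}
Let $A$ be the matrix with rows $a_i^\top$, and let $M=(I+AA^\top/\lambda)^{-1}=I-AH_S^{-1}A^\top$. Then $E_S=b^\top Mb$. Define
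\[
\mu(S)=\max_{i\ne j}\frac{|M_{ij}|}{\sqrt{M_{ii}M_{jj}}},\qquad
\rho(S)=\max_i\frac{|(Mb)_i|}{\sqrt{M_{ii}}},\qquad
k(S)=\min\Big\{K,\ \frac1{\mu(S)},\ \frac K{\rho(S)}\Big\},
\]
where an empty maximum is $0$. Our stable substitute for the minimum loss is
\[
\tE_S=\min\big\{E_S,\ \max\{0,\,2k(S)-K\}\big\}.
\]

\begin{mdframed}
\begin{algorithm}[Private Regression]\label{alg:reg}\mbox{}
\begin{description}
\item[Input:] A list $X$ of $n$ records and parameters $\eps,R$.
\item[Output:] An estimate $\hat\theta$, or $\bot$.
\item[Operations:] Draw $T$ uniformly from $\{0,\dots,999\}$. Perform the following trial up to $T$ times, independently, and output $\bot$ if no trial stops.
\begin{enumerate}
\item Draw a $p$-subsample $S$ of $X$ and a proposal $\hat\theta\sim\cN(\theta_S,H_S^{-1})$.
\item With probability $(\det\tH_S/\det H_S)^{1/2}\,e^{(\tE_S-E_S)/2}$, output $\hat\theta$ and stop.
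\end{enumerate}
\end{description}
\end{algorithm}
\end{mdframed}

The number in Step 2 is at most $1$, because $\tH_S\preceq H_S$ and $\tE_S\le E_S$. We need analogues of Lemmas~\ref{lem:stable} and~\ref{lem:exact}.

\begin{lemma}[Stable Minimum Loss]\label{lem:loss}
For every list $S$ and index $i$, we have $\tE_S\le\tE_{S-i}+4$.
\end{lemma}

\begin{lemma}[Typical Trials Accept]\label{lem:accept}
Under the assumptions of Theorem~\ref{thm:reg}, with probability at least $0.995$ a $p$-subsample $S$ satisfies $\tH_S=H_S$, $\tE_S=E_S$ and $H_S\succeq\gamma m\Sigma/8$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:reg}]
\emph{Privacy.} By~\eqref{eq:loss}, the output of a trial with subsample $S$ has sub-probability density
\[
f_S(\theta')=(2\pi)^{-d/2}(\det\tH_S)^{1/2}\,e^{\tE_S/2}\,e^{-\cL_S(\theta')/2}.
\]
An insertion does not decrease $\cL_S$. By Lemmas~\ref{lem:stable} and~\ref{lem:loss}, it multiplies $f_S$ by at most $2e^2<15$. By Lemma~\ref{lem:subsample}, both $F_X=\E f_S$ and the acceptance probability $q_X=\int F_X$ change by a factor of at most $e^{\eps/2}$ between neighboring inputs.

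The final output has density $F_X\,\phi(q_X)$ on $\R^d$, and it equals $\bot$ with probability $\psi(q_X)$, where
\[
\phi(q)=\E_T\sum_{j=0}^{T-1}(1-q)^j,\qquad\psi(q)=\frac1{1000}\sum_{j=0}^{999}(1-q)^j .
\]
Both functions are nonincreasing. Since $q\sum_{j<T}(1-q)^j=1-(1-q)^T$, both $q\phi(q)$ and $q\psi(q)$ are nondecreasing. So $\phi(q_X)$ and $\psi(q_X)$ also change by a factor of at most $e^{\eps/2}$, and the algorithm is $\eps$-DP.

\emph{Accuracy.} With probability at least $0.994$, we have $T\ge1$ and the first subsample satisfies Lemma~\ref{lem:accept}. The output is then the first proposal. That proposal satisfies
\[
\hat\theta-\theta=-\lambda H_S^{-1}\theta+\sqrt\gamma\,H_S^{-1}A^\top\zeta+H_S^{-1/2}g,\qquad g\sim\cN(0,I).
\]
The first term has $H_S$-norm at most $\sqrt\lambda\|\theta\|\le1$. Given $A$, the sum of the other two is a centered Gaussian with covariance at most $2H_S^{-1}$. Hence, with probability $0.999$,
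\[
\|\hat\theta-\theta\|_{H_S}^2\le Cd\qquad\text{and}\qquad\ip u{\hat\theta-\theta}^2\le C\log(2|U|)\,u^\top H_S^{-1}u\quad\text{for all }u\in U .
\]
Substituting $H_S\succeq\gamma m\Sigma/8$ gives both bounds. The running time is dominated by forming $M$.
\end{proof}

\subsection{Stability of the Minimum Loss}

\begin{proof}[Proof of Lemma~\ref{lem:loss}]
Let $M^-$ be the matrix $M$ for $S-i$, padded with zeros in row and column $i$. The formula for the inverse of a principal submatrix gives $M^-=M-Me_ie_i^\top M/M_{ii}$. Consequently,
\begin{equation}\label{eq:delete}
M^-_{jl}=M_{jl}-\frac{M_{ji}M_{il}}{M_{ii}},\qquad
(M^-b)_j=(Mb)_j-\frac{M_{ji}(Mb)_i}{M_{ii}},\qquad
E_{S-i}=E_S-\frac{(Mb)_i^2}{M_{ii}} .
\end{equation}
We first show that $k(S-i)\ge k(S)-1$. Write $k=k(S)$. We may assume $k>1$. Since $\mu(S)\le1/k$ and $\rho(S)\le K/k$, equation~\eqref{eq:delete} gives $M^-_{jj}\ge(1-k^{-2})M_{jj}$ for $j\ne i$, and then
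\[
\mu(S-i)\le\frac{k^{-1}+k^{-2}}{1-k^{-2}}=\frac1{k-1},\qquad
\rho(S-i)\le\frac Kk\cdot\frac{1+k^{-1}}{\sqrt{1-k^{-2}}}\le\frac K{k-1}.
\]
This proves the claim.

If $k(S)\le K/2$, then $\tE_S=0$ and the lemma holds. Otherwise $\rho(S)\le2$, so $E_S\le E_{S-i}+4$ by~\eqref{eq:delete}. By the claim, the second term in the definition of $\tE_S$ exceeds its value for $S-i$ by at most $2$. The minimum of the two terms therefore increases by at most $4$.
\end{proof}

\subsection{Acceptance on Gaussian Data}

\begin{proof}[Proof of Lemma~\ref{lem:accept}]
We intersect a constant number of events. Each has failure probability as small as we like if the constants are large. The constants $C$ below do not depend on $c_1$. The constant in the sample size is chosen last, so that $\gamma m\ge1$.

We may condition on $N=|S|\in[m/2,2m]$. The assumption on $n$ makes $N$ at least a large constant times $d\log(2+NLR^2)+\log N$. So Lemma~\ref{lem:exact} applies to the $a_i$, with $t$ a large constant, and gives $\tH_S=H_S$. Put $z_i=\Sigma^{-1/2}x_i$. By~\eqref{eq:good},
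\begin{equation}\label{eq:loo}
H_{S\setminus J}\succeq\gamma m\Sigma/8\quad\text{for all }|J|\le2,\qquad\max_i\|z_i\|^2\le Cd\log m .
\end{equation}
We may also assume $\sum_{i\in S}\zeta_i^2\le2N$. Then
\begin{equation}\label{eq:energy}
E_S\le\cL_S(\theta)\le1+4\gamma m\le K .
\end{equation}

\emph{Bounding $\mu(S)$.} Let $J=\{i,j\}$ and $B=A_JH_{S\setminus J}^{-1}A_J^\top$, where $A_J$ has rows $a_i^\top,a_j^\top$. By the Woodbury identity, the $J\times J$ block of $M$ is $(I+B)^{-1}$. Inverting this $2\times2$ matrix gives
\[
\frac{|M_{ij}|}{\sqrt{M_{ii}M_{jj}}}=\frac{|B_{12}|}{\sqrt{(1+B_{11})(1+B_{22})}}\le\big|a_i^\top H_{S\setminus J}^{-1}a_j\big| .
\]
Given all records except the $i$-th, $a_i^\top H_{S\setminus J}^{-1}a_j$ is a centered Gaussian. By a union bound over pairs, each of these variables is at most $C\sqrt{\log m}$ times its conditional standard deviation in absolute value. Under~\eqref{eq:loo}, that standard deviation is at most $8\|z_j\|/m$. Thus $\mu(S)\le C\sqrt d\log m/m=5Cc_1/K$.

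\emph{Bounding $\rho(S)$.} By~\eqref{eq:delete},
\[
\frac{(Mb)_i^2}{M_{ii}}=E_S-E_{S-i}\le\cL_S(\theta_{S-i})-E_{S-i}=(b_i-\ip{a_i}{\theta_{S-i}})^2 .
\]
Given the other records, $b_i-\ip{a_i}{\theta_{S-i}}$ is a centered Gaussian with variance $\gamma(1+\|\theta-\theta_{S-i}\|_\Sigma^2)$. By~\eqref{eq:loss} and~\eqref{eq:energy}, $\|\theta-\theta_{S-i}\|^2_{H_{S-i}}\le\cL_{S-i}(\theta)\le K$. With~\eqref{eq:loo}, the variance is at most $41\gamma$. The same union bound gives $\rho(S)^2\le C\gamma\log m\le Cc_1$.

For small $c_1$ we conclude that $\mu(S)\le1/K$ and $\rho(S)\le1$. So $k(S)=K$, and $\tE_S=E_S$ by~\eqref{eq:energy}.
\end{proof}

\appendix

\section{Lower Bounds}

\subsection{The Sample Complexity of Sketching}

\begin{theorem}[Pure DP Lower Bound for Sketching]\label{thm:lb}
There is a constant $c_0>0$ such that the following holds for $\alpha,\beta\le c_0$ and $d,\kappa\ge1/c_0$. Every $\eps$-DP algorithm that solves Problem~\ref{prob:sketch} for all $\cN(0,\Sigma)$ with $I\preceq\Sigma\preceq\kappa I$ has
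\[
n=\Omega\Big(\frac{d\log\kappa}{\eps}\cdot\min\Big\{d,\ \frac{\log(1/\beta)}{\alpha^2}\Big\}\Big).
\]
\end{theorem}

Together with Theorem~\ref{thm:sketch}, this proves Theorem~\ref{thm:main}.

\begin{proof}
Let $r=\lfloor\min\{d/2,\,c_1\log(1/\beta)/\alpha^2\}\rfloor$ for a constant $c_1$ fixed below. By decreasing $c_0$ we can make $r$ larger than any given constant. Let $b=\lfloor d/(2r)\rfloor$ and $s=br\ge d/4$.

\emph{The instances.} Let $A$ be a random $s\times s$ block-diagonal matrix with $b$ blocks of size $r\times r$. The entries of the blocks are independent and uniform in $[-\frac12,\frac12)$. Call $A$ \emph{admissible} if $\|A\|\le C\sqrt r$. For a suitable $C$, each block satisfies this bound with probability at least $1/2$ by Fact~\ref{fact:conc}(a). So $A$ is admissible with probability at least $2^{-b}$.

For an integer $T\ge1$ and $K=30^T$, define a quadratic form on $\R^s\times\R^s\times\R^{d-2s}$ by
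\[
q_A(u,u',u'')=K^2\|u-Au'/\sqrt r\|^2+\|u'\|^2+\|u''\|^2 .
\]
If $A$ is admissible, the map $(u,u')\mapsto(u-Au'/\sqrt r,u')$ and its inverse have norm at most $C_1=1+C$. The eigenvalues of $q_A$ then lie in $[C_1^{-2},C_1^2K^2]$. Choose the largest $T$ with $C_1^4K^2\le\kappa$, so that $T=\Omega(\log\kappa)$. Then $q_A/(C_1K)^2$ is the quadratic form of $\Sigma_A^{-1}$ for a matrix with $I\preceq\Sigma_A\preceq\kappa I$.

Let $a_j\in\R^r$ be the part of column $j$ of $A$ that lies in its block. Take $u'=\sqrt r\,e_j$ and $u''=0$, and let $u$ equal $y\in\R^r$ on that block and zero elsewhere. Then $q_A=K^2F_{a_j}(y)$, where
\[
F_a(y)=\|y-a\|^2+r/K^2 .
\]
Restricting and rescaling a sketch $\hat q$ thus gives functions $h_1,\dots,h_s$, in a way that does not depend on $A$. On data from $\cN(0,\Sigma_A)$, for each fixed $y$, we have $h_j(y)=(1\pm\alpha)F_{a_j}(y)$ with probability at least $1-\beta$.

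\emph{Each scale reveals $\Omega(r)$ bits.} The \emph{level-$t$ cubes} are the cubes of side $\delta=30^{-t}$ that partition $[-\frac12,\frac12)^r$. Fix a function $h$ and a level $0\le t<T$. Say that a point $a$ is \emph{$t$-good for $h$} if
\[
\Pr_{z\sim\cN(0,I_r)}\big[h(o+\delta z)=(1\pm\alpha)F_a(o+\delta z)\big]\ge1-4\beta,
\]
where $o$ is the center of the level-$t$ cube containing $a$.

We claim that two $t$-good points $a,a'$ in the same level-$t$ cube satisfy $\|a-a'\|\le\delta\sqrt r/30$. Suppose not, and let $y=o+\delta z$. Except with probability $e^{-2r}$ we have $\|z\|\le3\sqrt r$, and then $F_a(y),F_{a'}(y)\le14r\delta^2$. Since $h(y)$ approximates both values,
\[
\Pr\big[|F_a(y)-F_{a'}(y)|>28\alpha r\delta^2\big]\le8\beta+e^{-2r}.
\]
On the other hand, $F_a(y)-F_{a'}(y)$ is an affine function of $z$. It is Gaussian with standard deviation $2\delta\|a-a'\|\ge\delta^2\sqrt r/15$. Whatever its mean, the probability above is at least
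\[
\Pr\big[|\cN(0,1)|>420\alpha\sqrt r\big]\ge c_2e^{-C_2\alpha^2r}
\]
for absolute constants $c_2,C_2$. Set $c_1=1/(2C_2)$. For small $\alpha$, this bound is at least $c_2\max\{\sqrt\beta,e^{-r}\}$. That exceeds $8\beta+e^{-2r}$ when $\beta$ is small and $r$ is large, a contradiction.

Consider the level-$(t+1)$ subcubes of a level-$t$ cube that contain a $t$-good point. Each has diameter $\delta\sqrt r/30$, so by the claim they all lie in one ball of radius $\delta\sqrt r/15$. This ball has volume at most $(\sqrt{2\pi e}/15)^r\delta^r\le e^{-r}\delta^r$. Hence they form at most an $e^{-r}$ fraction of the subcubes.

\emph{Counting.} Say that $\hat q$ \emph{fits} $A$ if $a_j$ is $t$-good for $h_j$ for at least half of the $sT$ pairs $(j,t)$. Fix $\hat q$ and a set $P$ of pairs. The points $a_j$ are independent and uniform. Revealing their cubes one level at a time shows that all pairs in $P$ are good with probability at most $e^{-r|P|}$. Therefore
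\begin{equation}\label{eq:fit}
\Pr_A[\hat q\text{ fits }A]\le2^{sT}e^{-rsT/2}\qquad\text{for every fixed }\hat q .
\end{equation}

Now fix an admissible $A$ and run the algorithm on samples from $\cN(0,\Sigma_A)$. By Markov's inequality, each pair is good with probability at least $3/4$. By Markov's inequality again, the output fits $A$ with probability at least $1/2$. By group privacy, the output on the all-zero dataset fits $A$ with probability at least $e^{-\eps n}/2$. Averaging over $A$ and using~\eqref{eq:fit},
\[
2^{-b-1}e^{-\eps n}\le2^{sT}e^{-rsT/2}.
\]
For $r\ge9$ this gives $\eps n\ge rsT/4=\Omega(rd\log\kappa)$.
\end{proof}

\subsection{Conditional Computational Lower Bounds}

In the \emph{planted sparse vector problem} we observe $z_1,\dots,z_N\in\R^D$. Under the null hypothesis they are independent standard Gaussians. Under the planted hypothesis, $v$ is a uniformly random unit vector and $z_i=(I-vv^\top)g_i+s_iv$. Here $g_i\sim\cN(0,I)$, and $s_i$ is $0$ with probability $1-\nu$ and is drawn from $\cN(0,1/\nu)$ otherwise, all independently. Mao and Wein~\cite{MW21} proved that low-degree tests fail when $\nu D$ exceeds $\sqrt N$ by a polylogarithmic factor. We assume the corresponding statement for all efficient tests, with polynomial slack.

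\begin{conjecture}[Planted Sparse Vector, cf.~\cite{MW21}]\label{conj}
Fix $c>0$. If $D\le N$ and $\nu D\ge N^{1/2+c}$, then no polynomial-time test distinguishes the two hypotheses with error probability tending to zero as $D\to\infty$.
\end{conjecture}

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
Let $D=d$ and $\nu=\eta/2$. Given $n$ vectors $z_i$, run the robust algorithm on $x_i=d\,z_i+\xi_i$, where $\xi_i\sim\cN(0,I)$ is fresh noise.

Under the null hypothesis the covariance is $(d^2+1)I$. So $\hat q(e_1)<1.5/d^2$ with probability at least $2/3$.

Under the planted hypothesis, at most $\eta n$ of the $s_i$ are nonzero with probability $1-o(1)$. The input is then an $\eta$-corrupted sample from $\cN(0,\Sigma)$ with $\Sigma=I+d^2(I-vv^\top)$. We have $e_1^\top\Sigma^{-1}e_1\ge v_1^2$, and $|v_1|\ge2/d$ with probability $1-o(1)$. For such $v$, $\hat q(e_1)\ge2/d^2$ with probability at least $2/3-o(1)$.

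A majority vote over $\lceil\log d\rceil$ disjoint batches has vanishing error and uses $N\le d^{2-c}\lceil\log d\rceil$ vectors. This contradicts Conjecture~\ref{conj}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quarter}]
Suppose $\cM$ is such an algorithm. We may assume $c<1/4$ and $n\ge d$. Put $\alpha=d^{1/4-c}$, $D=\lfloor d/2\rfloor$, $\nu=d^{-1/2+c}$ and $t=n^3$.

\emph{The experiment.} We are given $z_1,\dots,z_n$ and a number $h$ with $1/d\le|h|\le1$, which is a guess for $v_1$. Draw a Haar orthogonal matrix $O\in\R^{d\times d}$ and $\theta\sim\cN(0,n^2I)$. Draw standard Gaussians $\xi_i\in\R^D$, $\xi_i'\in\R^{d-D}$ and $\zeta_i\in\R$. Let $X$ be the dataset
\[
x_i=O\big(tz_i+\xi_i+\zeta_ie_1/h,\ \sqrt2\,\xi_i'\big),\qquad y_i=\ip\theta{x_i}+\zeta_i .
\]
Let $\Sigma=O\diag((t^2+1)I_D,\,2I_{d-D})O^\top$. The experiment \emph{succeeds} if $\|\Sigma^{1/2}(\cM(X)-\theta)\|\le\alpha$.

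\emph{Null hypothesis.} Removing the shift $\zeta_ie_1/h$ changes the law of $X$ by $O(nd/t)=o(1)$ in total variation. What remains is an instance of Problem~\ref{prob:reg} with covariance $\Sigma\preceq d^7I$, and $\|\theta\|\le d^7$ with probability $1-o(1)$. So for every $h$ the experiment succeeds with probability at least $2/3-o(1)$.

\emph{Planted hypothesis.} Fix $v$ and suppose $|h-v_1|\le n^{-3}$. Let $w=O(v,0)$ and $W=O(\operatorname{span}(v)\times\R^{d-D})$. Given $W$, the vector $w$ is uniform on the unit sphere of $W$.

We modify $X$ in three steps. First, set every $s_i$ to zero. With probability $1-o(1)$ this changes at most $2\nu n$ records. Second, replace the shift $\zeta_ie_1/h$ by $\zeta_iv$. Per record, this costs $O(d/t)$ in total variation for the component orthogonal to $v$, and $O(|v_1/h-1|)=O(d/n^3)$ for the component along $v$. The total cost is $o(1)$. Now $\ip{x_i}w=\ip{\xi_i}v+\zeta_i$, and so
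\[
x_i\sim\cN\big(0,\ (t^2+1)P_{W^\perp}+2P_W\big),\qquad y_i=\ip{\theta'}{x_i}+\zeta_i',\qquad\theta'=\theta+w/2 .
\]
Here $P_W$ is the projection onto $W$, and $\zeta_i'=(\zeta_i-\ip{\xi_i}v)/2\sim\cN(0,1/2)$ is independent of $x_i$. Third, at a cost $O(1/n)$ in total variation, make $\theta'$ independent of $O$.

Call the resulting dataset $X^\circ$. It is independent of $w$ given $(W,\theta')$. We can couple it with the experiment so that, with probability $1-o(1)$, $X$ and $X^\circ$ differ in at most $2\nu n$ records and $\theta'=\theta+w/2$.

Success implies $\|\cM(X)-\theta\|\le\alpha$ and $|\ip{\cM(X)-\theta}w|\le\alpha/t\le1/4$. When the coupling holds, $\cM(X)$ then lies in
\[
G=\big\{\vartheta:\ \|\vartheta-\theta'\|\le2\alpha,\ \ |\ip{\vartheta-\theta'}w|\ge1/4\big\}.
\]
Given $W$, $\theta'$ and $\cM(X^\circ)$, the vector $w$ is uniform on the unit sphere of a space of dimension at least $d/2$. The spherical cap bound gives $\Pr[\cM(X^\circ)\in G]\le2e^{-d/(256\alpha^2)}$. By group privacy, the experiment succeeds with probability at most
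\[
o(1)+2\exp\Big(2\nu n-\frac d{256\alpha^2}\Big)=o(1),
\]
because $\nu n\le d^{1/2+c}\polylog(d)$ and $d/\alpha^2=d^{1/2+2c}$.

\emph{The test.} Split $N=n\lceil\log^2d\rceil$ vectors into batches of size $n$. For each multiple $h$ of $n^{-3}$ with $1/d\le|h|\le1$, run the experiment on every batch with fresh randomness. Answer ``planted'' if, for some $h$, fewer than half of the batches succeed.

Under the null hypothesis this happens with probability at most $O(n^3)e^{-\Omega(\log^2d)}=o(1)$. Under the planted hypothesis, $|v_1|\ge2/d$ with probability $1-o(1)$. Some $h$ is then within $n^{-3}$ of $v_1$, and the test answers ``planted'' with probability $1-o(1)$. Since $\nu D\ge N^{1/2+c/2}$ for large $d$, this contradicts Conjecture~\ref{conj}.
\end{proof}

\end{document}
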